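\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Square-Root Barrier for One-Pass Relaxed Variable Splitting Coarse Gradient Descent on Sparse Weight Binarized Activation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxed variable splitting coarse gradient descent (RVSCGD) trains a network with binarized activation by coupling its dense weight to a thresholded copy. Its existing analysis assumes infinitely many samples. We study the method on fresh mini-batches, $n$ Gaussian samples in all, for a no-overlap network with $k$ patches and an $s$-sparse filter in $\mR^d$. The data determine the filter to within an angle $s/(kn)$, up to logarithms. We prove that for $n\ge d$, and for the coupling strengths allowed by the existing analysis, the best worst-case angle of the method has order $\sqrt{sd\log d}/n$. Unpenalized training followed by a single thresholding already attains this order. The lower bound covers every rule that shrinks coordinates, including $\ell_0$, $\ell_1$ and transformed-$\ell_1$ thresholding, and every estimator computed from the iterates and coarse gradients. It assumes stable step sizes, a non-increasing ratio of learning rate to batch size, and, for a fixed $\alpha>0$ and large $d$, that $C\log d\le k\le d^{1-\alpha}/4$, $2\le s\le d^{1-\alpha}$ and $\log n\le d^{\alpha/3}$. For a larger coupling strength $\beta$, the sharp order is $\sqrt{sd_\beta\log d}/n$ with $d_\beta=d/(1+2\pi\beta/k)^2$, as long as $ksd^{\alpha}\le d_\beta\le n/(C_\alpha\log d)$.
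\end{abstract}

\noindent{\bf Keywords:} Sparse neural networks, binarized activation, relaxed variable splitting, coarse gradient, lower bounds.

\medskip
\noindent{\bf Running Title:} A square-root barrier for variable splitting.

\medskip
\noindent{\bf AMS Subject Classifications:} 68T07, 90C26, 62C20.

\section{Introduction}

Binarized activations and sparse weights both make a neural network cheaper to evaluate. Sparsity should also make it easier to learn, since a filter with $s$ nonzero entries out of $d$ has few degrees of freedom. A training method need not deliver this second benefit, and an analysis with infinitely many samples cannot tell whether it does.

We consider the network of Dinh and Xin \cite{DX}. An input $Z\in\mR^{k\times d}$ consists of $k$ independent standard Gaussian patches. The output of a filter $w$ is $\one^T\sigma(Zw)$, where $\sigma(x)=1$ for $x>0$ and $\sigma(x)=0$ otherwise. The responses come from an $s$-sparse unit vector $v$, the teacher. The population risk of $w$ is $k\,\theta(w,v)/(2\pi)$, so we measure error by the angle $\theta$.

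The RVSCGD method of \cite{DX} keeps a dense weight $w$ and a sparse weight $u$, tied by the term $\frac\beta2\|w-u\|^2$. It alternates between thresholding $w$ to obtain $u$ and taking a normalized coarse gradient step in $w$. The analysis in \cite{DX} uses the expected coarse gradient, requires $\beta\le k/(2\pi)$, and treats the $\ell_0$, $\ell_1$ and transformed-$\ell_1$ (T$\ell_1$) penalties. The natural strengthening would be a finite sample theorem with the error $s\log d/n$ familiar from one-bit compressed sensing, in place of the dense error $d/n$.

\medskip
{\bf Contribution.}
We show that this strengthening is impossible when each sample is used once, and we find the correct order. Suppose that the step sizes are stable and that the ratio of learning rate to batch size does not increase. Suppose also that $k\ge C\log d$, that $k$ and $s\ge2$ are polynomially smaller than $d$, and that $n$ lies between $d$ and a stretched exponential of $d$. Then for $\beta\le k/(2\pi)$ the best worst-case error has order
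\begin{equation}\label{law}
\frac{\sqrt{sd\log d}}{n}=\left(\frac{s\log d}{n}\cdot\frac dn\right)^{1/2},
\end{equation}
the geometric mean of the sparse and dense errors. No shrinkage rule improves on it, and neither does averaging, debiasing or any other processing of the iterates and coarse gradients. One thresholding after unpenalized training attains \eqref{law}. Hence, in this range, thresholding during training gains at most a constant factor in the worst case. We also find the sharp dependence on larger $\beta$, as long as the effective dimension $d_\beta=d/(1+2\pi\beta/k)^2$ exceeds $ks$ by a power of $d$ and $n\ge Cd_\beta\log d$.

The square root has a simple source. With binarized activation, the sampling noise of the coarse gradient has variance proportional to $\theta(w,v)$. The gradient is evaluated at the dense weight, and we prove that this noise keeps $\theta(w,v)$ above a multiple of $d/n$, whatever $u$ does. At such a weight, one sample carries Fisher information $O(n/d)$ about a typical coordinate of $v$. So $n$ samples resolve a coordinate only to accuracy $\sqrt d/n$.

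\medskip
{\bf Outline.}
Section 2 discusses earlier work and Section 3 defines the class of algorithms. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

\section{Related Work}

Relaxed variable splitting was analyzed for ReLU networks in \cite{DX0} and for binarized networks in \cite{DX}. The expected coarse gradient was studied in \cite{Yin1,Yin2}. These are population analyses, and we use none of their convergence theorems. Among finite sample results, \cite{JXY} gives sufficient sample sizes for learning binary weights with coarse gradients, and \cite{Ying} studies stability and generalization. We know of no earlier sample size lower bound specific to the splitting method.

For $k=1$ the learning problem is one-bit compressed sensing. There an error of order $s/n$ is unavoidable \cite{JLBB}, and binary iterative hard thresholding attains it up to logarithms \cite{MM}. That method evaluates its gradient at a sparse vector. Thresholding a single linear estimate gives $\sqrt{s\log d/n}$ \cite{PVY}, and the order $d/n$ for online learning of a dense perceptron is classical \cite{KC}. Our first upper bound combines these last two ideas. Up to logarithms, our lower bound exceeds any bound valid for all estimators by a factor $k\sqrt{d/s}$ (Remark \ref{data}).

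The closest lower bounds show that rotation invariant algorithms cannot exploit sparsity \cite{Ng,WKJA,GYWB}. They do not apply here, because thresholding breaks the symmetry at every step and does improve on the dense error. Coordinate-separable penalties are suboptimal for certain ill-conditioned designs in linear regression \cite{ZWJ}, whereas our design is standard Gaussian. Lower bounds specific to stochastic gradient descent on index models appear in \cite{BS}.

Two devices in our proof come from elsewhere. Charging an adaptive procedure for the effort it spends on each coordinate follows \cite{ACD}. Differentiating the expectation of a discontinuous function by a localized Gaussian integration by parts is a technique of Malliavin calculus \cite{F+,Nu}.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants $c_\alpha,C_\alpha$ may depend on $\alpha$. For an index set $J$, the vector $x_J$ equals $x$ on $J$ and zero elsewhere. We take $d\ge2$ and set $\theta(0,v)=\pi/2$. For a unit vector $v$ and any $x$, we have $\theta(v+x,v)\le\pi\|x\|$.

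Let $z_1,\dots,z_k$ be the rows of $Z$. For a unit vector $w$, define
\[
\Delta=\one^T\sigma(Zw)-\one^T\sigma(Zv),\qquad S=\sum_{i=1}^k\sigma(\ip{z_i}{w})\,z_i,\qquad a=\one^T\sigma(Zw).
\]
The coarse gradient of the sample loss $\frac12\Delta^2$ replaces $\sigma'$ by the derivative of the ReLU in the chain rule. With the constant chosen in \cite{DX}, it is $g=\sqrt{2/\pi}\,\Delta S$. We rescale it and separate a radial term, using $\mE S=kw/\sqrt{2\pi}$:
\[
G:=\frac{2\pi}{k}\,g=2\Delta w+\tilde G,\qquad \tilde G:=\frac{\sqrt{8\pi}}{k}\,\Delta\,(S-\mE S).
\]
The residual $\Delta$ is a sum of $k$ independent symmetric $\{0,\pm1\}$ variables, each nonzero with probability $\theta(w,v)/\pi$. Gaussian integration by parts gives $\mE[z\,\sigma(\ip zw)\sigma(\ip zv)]=(w+v)/\sqrt{8\pi}$. Therefore, as in \cite{DX,Yin1},
\begin{equation}\label{mean}
\mE G=\mE\tilde G=w-v .
\end{equation}

For a coupling strength $\beta\ge0$, learning rates $\eta_t>0$ and batch sizes $B_t$, put
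\[
b=\frac{2\pi\beta}{k},\quad \rho=1+b,\quad d_\beta=\frac{d}{\rho^2},\quad
\gamma_t=\frac{k\eta_t}{2\pi},\quad h_t=\frac{\gamma_t}{B_t},\quad n_t=\sum_{j<t}B_j .
\]

\begin{algorithm}[H]
\caption{One-pass RVSCGD with a general shrinkage rule}\label{alg}
Initialize a unit vector $w^0$\;
\For{$t=0,\dots,T-1$}{
Choose $u^{t+1}$ with each $u^{t+1}_i$ between $0$ and $w^t_i$ (inclusive)\;
Let $\bar G^t$ be the average of $G$ at $w^t$ over $B_t$ fresh samples\;
$\hat w^{t+1}\leftarrow w^t-\gamma_t\bar G^t-\gamma_t b\,(w^t-u^{t+1})$\;
$w^{t+1}\leftarrow\hat w^{t+1}/\|\hat w^{t+1}\|$ \ (keep $w^t$ if $\hat w^{t+1}=0$)\;
}
\KwOut{an estimate $\hat v$}
\end{algorithm}

\begin{definition}\label{adm}
The \emph{record} of a sample $Z$ used at $w$ is $(Zw,\,S,\,\sigma(Zv))$. An instance of Algorithm \ref{alg} is \emph{admissible with $n$ samples} if:
\begin{enumerate}
\item[(i)] $w^0$ is fixed or uniform on the sphere, $T$ and the $B_t$ are fixed, and $n_T\le n$;
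\item[(ii)] $u^{t+1}$, $\gamma_t$ and $\hat v$ are measurable, possibly randomized, functions of $w^0$ and the records seen so far;
\item[(iii)] $\rho\gamma_t\le2$, $\gamma_t^2d\le B_t$ and $h_{t+1}\le h_t$ always hold.
\end{enumerate}
\end{definition}

A record determines the sample's coarse gradient. It also reveals all pre-activations and the teacher's hidden activations, which only strengthens a lower bound. The first inequality in (iii) follows from the step size condition of \cite{DX}. The second keeps the sampling noise in a step at length $O(1)$ for $k\le d$; it is the stochastic counterpart of the bound $1/2$ on the step length in \cite{DX}. The third allows constant or decaying learning rates, and constant or growing batches.

The proximal maps of $\ell_0$, $\ell_1$ and T$\ell_1$ are allowed shrinkage rules, with arbitrary adaptive parameters. So are group thresholding and all pruning masks. The method of \cite{DX}, run on mini-batches, is the case of a fixed proximal map and $\hat v=u^T$.

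For each of the three penalties and each $\tau>0$, a suitable penalty weight gives a thresholding function $\cT_\tau$ that vanishes on $(-\tau,\tau)$ and satisfies $|\cT_\tau(x)-x|\le\tau$. (For T$\ell_1$ \cite{ZX} and $x>\tau$, the difference $x-\cT_\tau(x)$ is proportional to the slope of the penalty at $\cT_\tau(x)$, so it decreases in $x$.) Thus
\begin{equation}\label{thr}
\|x-y\|_\infty<\tau\ \Longrightarrow\ \operatorname{supp}\cT_\tau(x)\subseteq\operatorname{supp}y,\quad\|\cT_\tau(x)-y\|_\infty\le2\tau .
\end{equation}

\section{Main Results}

Define
\[
\cR=\min\left\{1,\ \sqrt{\frac{s\log d}{n}},\ \frac{\sqrt{s\,d_\beta\log d}}{n}\right\}.
\]

\begin{theorem}\label{lower}
There is an absolute constant $C_0$ with the following property. Let $\alpha\in(0,1)$, $d\ge C_\alpha$, and
\begin{equation}\label{range}
C_0\log d\le k\le d^{-\alpha}\min\{n,d_\beta\},\qquad 2\le s\le d^{1-\alpha},\qquad \log n\le d^{\alpha/3}.
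\end{equation}
For every algorithm that is admissible with $n$ samples, there is an $s$-sparse unit teacher $v$ such that
\[
\mP\{\theta(\hat v,v)\ge c_\alpha\cR\}\ge1-d^{-\alpha/10}.
\]
\end{theorem}

The proof rests on a bound for the dense weight. It holds for every $k$ and for each individual teacher.

\begin{theorem}\label{floor}
Let $k\ge1$, and let $J$ be a set of at least $d/2$ coordinates with $v_J=0$. Run an admissible algorithm from a point $w^0$ with $\|w^0_J\|\ge1/2$. With probability at least $1-CT\exp(-c\sqrt{d_\beta/k})$,
\[
\sin\theta(w^t,v)\ \ge\ \|w^t_J\|\ \ge\ \frac{c}{1+n_t/d_\beta}\qquad\text{for all }t\le T.
\]
\end{theorem}

The next theorem gives matching upper bounds.

\begin{theorem}\label{upper}
In each of the following cases, one algorithm that is admissible with $n$ samples achieves the stated bound with probability at least $0.9$, for every $s$-sparse unit teacher.
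\begin{enumerate}
\item[(a)] If $\beta\le k/(2\pi)$ and $k\le d$, then $\theta(\hat v,v)\le C\cR$. The algorithm starts at random, uses no penalty during training ($u^{t+1}=w^t$), and outputs $\hat v=\cT_\tau(w^T)$ for any one of the three penalties.
\item[(b)] If $\alpha\in(0,1)$, $d\ge C_\alpha$, $ksd^\alpha\le d_\beta\le n/(C_\alpha\log d)$ and $\log n\le d^{\alpha/3}$, then $\theta(\hat v,v)\le C_\alpha\cR$.
\end{enumerate}
\end{theorem}

When $\beta\le k/(2\pi)$ we have $d/4\le d_\beta\le d$. Theorems \ref{lower} and \ref{upper}(a) therefore give the following.

\begin{corollary}
Suppose that $\beta\le k/(2\pi)$, $n\ge d\ge C_\alpha$, and \eqref{range} holds. The smallest error that an admissible algorithm can guarantee with probability $0.9$ for all $s$-sparse teachers is $\sqrt{sd\log d}/n$, up to factors depending only on $\alpha$.
\end{corollary}

\begin{remark}\label{data}
The barrier comes from the algorithm, as a standard argument shows. As $w$ ranges over $s$-sparse vectors, the events $\{\Delta\ne0\}$ cut out at most $(3nkd)^s$ subsets of any $2n$ inputs. By \cite{BEHW}, for $\varepsilon\ge8/n$, the chance that $n$ samples miss one of these events of probability above $\varepsilon$ is at most $2(3nkd)^s2^{-\varepsilon n/2}$. Also $\mP(\Delta\ne0)\ge(\mE\Delta^2)^2/\mE\Delta^4\ge c\min\{1,k\theta\}$. So for $n\ge Cs\log(nkd)$, with probability $0.9$, every $s$-sparse filter that fits the $n$ outputs has error at most $Cs\log(nkd)/(kn)$.
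\end{remark}

\begin{remark}
Theorem \ref{lower} needs $k$ to be of order at least $\log d$, because it allows arbitrary estimators. With probability $k2^{-k}$ we have $a=1$, and then the record displays one patch and its label. After a random sign change, this is a labeled standard Gaussian example. Take $k=\lfloor\frac14\log_2d\rfloor$, $s=2$, $n=d^2$ and $\beta=0$. Remark \ref{data}, applied to these examples, gives an error $O(d^{1/4}\log d/n)$, which is far below $\cR$.
\end{remark}

\section{Proof of Main Results}

Write $\xi^t=\bar G^t-(w^t-v)$ for the sampling noise, and $\tilde\xi^t$ for the same quantity with $\tilde G$ in place of $G$. Dropping time indices, the update is
\begin{equation}\label{update}
\hat w=w-\gamma\,[(w-v)+b(w-u)]-\gamma\xi .
\end{equation}

\subsection{Proof of Theorem \ref{floor}}

\begin{lem}\label{moments}
(Properties of the sample coarse gradient)\\
Let $w,v,e$ be unit vectors, $\theta=\theta(w,v)$ and $V=8\pi\Delta^2a/k^2$. There is an absolute constant $c_0>0$ such that:
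\begin{enumerate}
\item[(i)] For $|x|\le c_0$,
\[
\mE\exp(x\ip{\tilde G-\mE\tilde G}{e})\le\exp(C\theta x^2),\qquad
\mE\exp(x\ip{G-\mE G}{e})\le\exp(Ck\theta x^2).
\]
\item[(ii)] For $0\le x\le c_0$, $\mE\exp(xV)\le\exp(5\theta x)$ and $\mE\exp(-xV)\le\exp(-3\theta x)$.
\item[(iii)] Let $F$ be a subspace containing $w$ and $v$, with orthogonal projection $P_F$. Given $P_Fz_1,\dots,P_Fz_k$, the vector $P_{F^\perp}G$ has law $\mathcal N(0,VP_{F^\perp})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Y=\ip{S-\mE S}{e}$. The pair $(\Delta,Y)$ is a sum of $k$ independent copies of a centered sub-Gaussian pair $(\Delta_1,Y_1)$. The event $\Delta_1\ne0$ has probability $\theta/\pi$, and depends only on the polar angle of $z_1$ in a plane containing $w$ and $v$. So $Y_1$ remains sub-Gaussian, with an absolute constant, given this event. For $m(x,y)=\mE\exp(x\Delta_1+yY_1)$ and $r^2=x^2+y^2$, it follows that
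\[
m\le e^{Cr^2},\qquad
|\partial_xm|=|\mE\Delta_1(e^{x\Delta_1+yY_1}-1)|\le C\theta re^{Cr^2},\qquad
\partial_x^2m\le C\theta e^{Cr^2}.
\]
Hence $\mE[\Delta^2e^{x\Delta+yY}]=\partial_x^2(m^k)\le Ck\theta(1+kr^2)e^{Ckr^2}$. Averaging over independent $x,y\sim\mathcal N(0,2c/k)$, with $c$ small, gives
\[
\mE\big[\Delta^2\exp\big(c(\Delta^2+Y^2)/k\big)\big]\le Ck\theta .
\]
Thus both $X=\ip{\tilde G}{e}=\sqrt{8\pi}\Delta Y/k$ and $X=V\le8\pi\Delta^2/k$ satisfy $\mE[X^2e^{c|X|}]\le C\theta$. This implies $\mE e^{xX}\le\exp(x\mE X+C\theta x^2)$ for small $|x|$, and the first bound in (i) follows. The second follows by the Cauchy--Schwarz inequality, since $\mE e^{x\Delta}\le e^{k\theta x^2}$ for $|x|\le1$.

The symmetry $Z\mapsto-Z$ preserves $\Delta^2$ and sends $a$ to $k-a$. So $\mE[\Delta^2a]=\frac k2\mE\Delta^2$ and $\mE V=4\theta$, which gives (ii). For (iii), the projections on $F$ determine $\Delta$ and the active patches, and they are independent of the projections on $F^\perp$.
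\end{proof}

We compare $y_t=\|w^t_J\|$ with a slowly falling barrier. For small absolute constants $c_1,c_2$, define
\[
m_t=\min\Big\{\frac1{32},\frac{c_1h_td}{\rho}\Big\},\qquad \delta_0=\frac1{32},\qquad
\delta_{t+1}=\max\Big\{m_t,\Big(1-\frac{\rho\gamma_t}{c_1}\Big)\delta_t\Big\},
\]
and put $p=c_2\sqrt{d_\beta/k}$ and $\Phi_t=(\delta_t/y_t)^p$. Since $h_t$ does not increase, neither does $\delta_t$. If $m_t=1/32$, then $\delta_{t+1}=\delta_t$. Otherwise
\[
\frac1{\delta_{t+1}}-\frac1{\delta_t}\le\frac{\rho\gamma_t}{c_1m_t}=\frac{B_t}{c_1^2d_\beta}.
\]
Therefore
\begin{equation}\label{barrier}
1/\delta_t\le32+n_t/(c_1^2d_\beta).
\end{equation}

\begin{lem}\label{onestep}
(Repulsion from the barrier)\\
The constants $c_1,c_2$ can be chosen so that the following holds when $p\ge1$. Condition on everything before batch $t$ is drawn, and suppose $y_t\ge\delta_t$. Then there is an event $\cE$ with $\mP(\cE^c)\le Ce^{-p}$ and
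\[
\mE[\Phi_{t+1}1_\cE]\le\Phi_t+2^{-p}.
\]
\end{lem}

\begin{proof}
Let $K=\max\{576,1/c_0\}$. The constants $c,C$ in this proof do not depend on $c_1,c_2$. We take $c_1$ small, and then $c_2$ small relative to $c_1$. Write $y=y_t$, $y'=y_{t+1}$, $\delta=\delta_{t+1}$, $\theta=\theta(w^t,v)$, and drop the other time indices. Since $v_J=0$, we have $\theta\ge\sin\theta\ge y\ge\delta$. Put
\[
\nu=\delta/h,\qquad M=B\theta,\qquad x=\min\{1,pd/\nu^2\}.
\]
We have $h^2\le\gamma^2/B\le1/d$ and $c_1\sqrt{d_\beta}\ge c_1/c_2\ge1$. Hence $\nu\ge m_t/h\ge\sqrt d/32$. As $kp\le kp^2\le c_2^2d$, this gives
\begin{equation}\label{small}
p\rho/\nu\le32c_2,\qquad kp^2/\nu^2\le Cc_2^2\,x .
\end{equation}

Let $e=w_J/y$ and $F=\operatorname{span}\{w,u,v,e\}$. Let $\Sigma$ be the sum of $V$ over the batch, and set
\[
\Xi=\gamma P_F\xi,\qquad A=\ip{e}{\hat w},\qquad N=\|P_F\hat w\|,\qquad W=dh^2\Sigma/4 .
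\]
By Lemma \ref{moments}(iii), $P_{F^\perp}\hat w$ is conditionally $\mathcal N(0,h^2\Sigma P_{F^\perp})$. The space $\mR^J\cap F^\perp$ is orthogonal to $e$ and has dimension at least $d/2-4$. By the chi-square tail bounds, except with probability $2e^{-cd}\le2e^{-p}$, the squared length of the projection of $\hat w$ on this space is at least $W$, and $\|P_{F^\perp}\hat w\|^2\le8W$. We include these events in $\cE$. Then
\begin{equation}\label{ratio}
y'^2\ge\frac{A^2+W}{N^2+8W},\qquad\text{where}\quad \frac W{\delta^2}=\frac{d\Sigma}{4\nu^2}\ge\frac{x\Sigma}{4p}.
\end{equation}
Because $u$ is a shrinkage of $w$, we have $0\le\ip{e}{w-u}\le y$ and $\|w-u\|\le1$. So \eqref{update} gives
\begin{equation}\label{AN}
(1-\rho\gamma)y\le A+\ip e\Xi\le y,\qquad \big|N-\|w-\Xi\|\big|\le2\rho\gamma .
\end{equation}
Finally, Lemma \ref{moments}(i) gives
\begin{equation}\label{mgf}
\mE\exp\ip f\Xi\le\exp(CkMh^2\|f\|^2)\qquad\text{for }\|f\|\le c_0/h .
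\end{equation}
By \eqref{small}, this applies to every $f$ with $\|f\|\le Cp/\delta$.

\emph{Case 1: $xM\ge Kp$.} By Lemma \ref{moments}(ii), $\Sigma\ge2M$ except with probability $e^{-c_0M}\le e^{-p}$. In that event $W\ge288\delta^2$. Apply \eqref{mgf} with $\|f\|=4p$ along an orthonormal basis of $F$, and use $Mh^2\le\pi/d$. This gives $\|\Xi\|\le1$ except with probability $8e^{-p}$. Include both events in $\cE$. Then $N\le6$, and \eqref{ratio} gives $y'^2\ge\min\{W/72,1/16\}\ge4\delta^2$. So $\Phi_{t+1}\le2^{-p}$ on $\cE$.

\emph{Case 2: $xM<Kp$.} Applying \eqref{mgf} with $\|f\|=40p/\delta$, and using \eqref{small}, gives $\|\Xi\|\le\delta/10$ except with probability $8e^{-p}$. Lemma \ref{moments}(ii) with parameter $c_0x$ gives $x\Sigma\le6Kp$ except with probability $e^{-p}$. Include these two events in $\cE$.

If $\delta=m_t$, then $\nu\le c_1d/\rho$. Together with \eqref{small}, this gives $p\rho/\nu\le c_1x$. Also $\gamma=B\delta/\nu\le M/\nu$. Hence, by the definition of the barrier,
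\begin{equation}\label{either}
\text{either}\quad p\rho\gamma\le c_1xM\qquad\text{or}\qquad 0<\delta/\delta_t=1-\rho\gamma/c_1 .
\end{equation}
In both alternatives $\rho\gamma\le c_1K\le1/10$. By \eqref{AN}, on $\cE$ we have $0.8y\le A\le1.1y$ and $0.7\le N\le1.3$. If $y\ge4\delta$, then $y'\ge\min\{A/N,8^{-1/2}\}\ge2\delta$, and again $\Phi_{t+1}\le2^{-p}$ on $\cE$.

It remains to treat $y<4\delta\le1/8$. Here $8A^2/N^2\le1/2$. With $z=W/A^2\ge W/(20\delta^2)$, \eqref{ratio} gives
\[
y'^2\ge\frac{A^2}{N^2}\cdot\frac{1+z}{1+z/2}\ge\frac{A^2}{N^2}\exp\Big(\frac{\min\{z,1\}}4\Big)\ge\frac{A^2}{N^2}\exp(cx\Sigma/p).
\]
The last step uses $x\Sigma\le6Kp$. Now use \eqref{AN}, the inequality $-\log(1-r)\le r+r^2$ for $|r|\le1/2$, and $\|w-\Xi\|\le1-\ip w\Xi+\|\Xi\|^2/2$. On $\cE$ we obtain
\[
p\log(y/y')\le Cp\rho\gamma+p\ip{e/y-w}{\Xi}+Cp\|\Xi\|^2/\delta^2-cx\Sigma .
\]
For $q\ge1$ and $|r|\le1$ one has $\exp(qr^2)\le\cosh(3qr)$. Apply this to each of the at most four coordinates of $\Xi/\delta$. It shows that $(y/y')^p1_\cE$ is at most $\exp(Cp\rho\gamma-cx\Sigma)$ times an average of terms $\exp\ip f\Xi$, with non-random $f$ of length at most $Cp/\delta$. The Cauchy--Schwarz inequality, \eqref{mgf}, \eqref{small} and Lemma \ref{moments}(ii) now give
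\[
\mE[\Phi_{t+1}1_\cE]\le\Phi_t\,(\delta/\delta_t)^p\exp\big(Cp\rho\gamma+Cc_2^2xM-cxM\big).
\]
Under either alternative in \eqref{either}, the right side is at most $\Phi_t$.
\end{proof}

If $p<1$, Theorem \ref{floor} is trivial for a suitable $C$. Otherwise, stop $\Phi_t$ when it first exceeds $1$, and set it to zero from the first time an event $\cE$ fails before that. Since $\Phi_0\le2^{-p}$, Lemma \ref{onestep} bounds the final expectation by $(T+1)2^{-p}$. Therefore
\[
\mP\{y_t<\delta_t\text{ for some }t\le T\}\le(T+1)2^{-p}+CTe^{-p}.
\]
Together with \eqref{barrier}, this proves Theorem \ref{floor}.\qed

\subsection{Proof of Theorem \ref{lower}}

The laws of a record under two teachers have different supports, so their relative entropy is infinite. We instead construct an approximate score function. We use Meyer's inequality \cite[Section 1.5]{Nu} in the following form. Let $Y$ be standard Gaussian on a Euclidean space $H$, let $U:H\to H$ be bounded and Lipschitz, and put $\operatorname{div}^*U=\ip YU-\operatorname{div}U$. Then for $j=2,4$,
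\begin{equation}\label{meyer}
\mE|\operatorname{div}^*U|^j\le C\,\mE\big(\|U\|^j+\|\nabla U\|_{\rm HS}^j\big),
\end{equation}
where HS denotes the Hilbert--Schmidt norm and $C$ does not depend on $\dim H$.

\begin{lem}\label{score}
(Information in one record)\\
Let $k\ge60$, let $w$ be a unit vector, and let $v(r)$ be a smooth curve of unit vectors avoiding $\pm w$. Write $\theta=\theta(w,v(r))$, use a dot for $d/dr$, and let $\mE_r$ refer to the teacher $v(r)$. Put
\[
I(w,r)=\frac{\|\dot v\|^2+k\dot\theta^2}{\sin\theta}.
\]
For each $r$ there is a function $\psi$ of the record such that
\[
\mE_r\psi=0,\qquad\mE_r\psi^2\le CI,\qquad\mE_r\psi^4\le CI\,\frac{k\|\dot v\|^2}{\sin^2\theta}.
\]
Moreover, as $r'\to r$, uniformly over $[0,1]$-valued functions $f$ of the record,
\begin{equation}\label{deriv}
\big|\mE_{r'}f-\mE_rf-(r'-r)\mE_r[f\psi]\big|\le\big(C\|\dot v\|e^{-ck}+o(1)\big)|r'-r| .
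\end{equation}
\end{lem}

\begin{proof}
Only the label vector $\sigma(Zv)$ depends on $r$. The probability that $a\le k/20$ and some label differs between $v(r)$ and $v(r')$ is at most $Cke^{-ck}\theta(v(r),v(r'))$, by a union bound over the patches. This fits the error term in \eqref{deriv}. So we set $\psi=0$ when $a\le k/20$, and restrict all expectations below to $a>k/20\ge3$.

\emph{Step 1: the conditional law of the labels.} Write $v=w\cos\theta+\omega\sin\theta$, with $\omega\perp w$ a unit vector. Let $x_i=\ip{z_i}{w}$, $q_i=\ip{z_i}{v}/\sin\theta$ and $A=\{i:x_i>0\}$. Given $(Zw,S)$, the vector $q$ has the law of $m+Y$, where
\[
m_i=x_i\cot\theta+1_A(i)\,\ip S\omega/a
\]
and $Y$ is standard Gaussian on $H=\{y\in\mR^k:\sum_{i\in A}y_i=0\}$. Only $m$ depends on $r$, and
\[
\dot m_i=-x_i\dot\theta/\sin^2\theta+1_A(i)\,\ip{S}{\dot\omega}/a .
\]
Let $D_if$ be the change in $f$ when label $i$ goes from $0$ to $1$. Still conditioning on $(Zw,S)$, let $\mE^{(i)}X$ be the density of $q_i$ at $0$ times $\mE[X\mid q_i=0]$. Since $a\ge3$, the hyperplanes $\{q_i=0\}$ of $H$ are pairwise non-parallel. The conditional expectation of $f$ is therefore differentiable in $r$, with derivative
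\begin{equation}\label{bd1}
\sum_i\mE^{(i)}[\dot m_iD_if].
\end{equation}
The difference quotients of the conditional label probabilities are locally dominated by a multiple of $\|Zw\|+\|S\|$. They thus converge in $L^1$, which gives the uniformity in $f$. For a bounded Lipschitz field $U:H\to H$, the divergence theorem on the cells cut out by these hyperplanes gives
\begin{equation}\label{bd2}
\mE[f\operatorname{div}^*U\mid Zw,S]=\sum_i\mE^{(i)}[U_iD_if].
\end{equation}

\emph{Step 2: the field.} Let $\chi_i=(1-|q_i|)_+$, $N=\sum_{i\in A}(1-\chi_i)$ and $\Gamma=\min\{1,(20N/k-1)_+\}$. Define
\[
U_i=\Gamma\Big(\dot m_i\chi_i-\frac{1_A(i)(1-\chi_i)}{N}\sum_{j\in A}\dot m_j\chi_j\Big),
\]
with $U=0$ when $\Gamma=0$. Then $U\in H$, and $U_i=\Gamma\dot m_i$ on $\{q_i=0\}$. Let $\psi$ be the conditional expectation of $\operatorname{div}^*U$ given the record. It has mean zero.

Put $Q^2=\sum_i\dot m_i^2\,1_{\{|q_i|\le1\}}$. We bound each factor of $U$ where $N\ge k/20$.
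\begin{itemize}
\item The vector $(\dot m_i\chi_i)_i$ and its Jacobian have norm at most $Q$.
\item The vector $(1_A(i)(1-\chi_i))_i$ and its Jacobian have norm at most $\sqrt k$.
\item The sum over $j$ has size at most $\sqrt k\,Q$ and gradient at most $Q$.
\item We have $1/N\le20/k$, $\|\nabla N\|\le\sqrt k$ and $\|\nabla\Gamma\|\le20/\sqrt k$.
\end{itemize}
Here Jacobians are measured in the HS norm. The product rule gives $\|U\|+\|\nabla U\|_{\rm HS}\le CQ$. By \eqref{meyer} and Jensen's inequality, $\mE\psi^j\le C\mE Q^j$ for $j=2,4$.

\emph{Step 3: moments.} Now remove the conditioning. The density of $q_i$ is at most $\sin\theta$. Given $q_i$, the variable $x_i$ is Gaussian with mean $q_i\sin\theta\cos\theta$ and variance $\sin^2\theta$. Since $\dot\omega$ is orthogonal to $w$ and $\omega$, the variable $\ip S{\dot\omega}$ is $\mathcal N(0,a\|\dot\omega\|^2)$ given $(x,q)$. Hence, for $|q_i|\le1$ and $j=2,4$,
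\[
\mE[\dot m_i^j\mid q_i]\le C\Lambda^j,\qquad\Lambda^2:=\dot\theta^2/\sin^2\theta+\|\dot\omega\|^2/k .
\]
It follows that $\mE Q^2\le Ck\Lambda^2\sin\theta$ and, by the Cauchy--Schwarz inequality, $\mE Q^4\le Ck^2\Lambda^4\sin\theta$. The identity $\|\dot v\|^2=\dot\theta^2+\|\dot\omega\|^2\sin^2\theta$ gives $k\Lambda^2\sin\theta\le I$ and $\Lambda\le\|\dot v\|/\sin\theta$. This proves the moment bounds.

Finally, \eqref{bd1} and \eqref{bd2} differ by at most $\sum_i\mE^{(i)}[(1-\Gamma)|\dot m_i|]$. A patch contributes $1$ to $N$ if $x_j>0$ and $|\ip{z_j}{v}|\ge1$. By the symmetry $z_j\mapsto-z_j$, this has probability $\frac12\mP(|\ip{z_j}{v}|\ge1)>0.15$. Since $\Gamma<1$ means $N<k/10$, we get $\mP(\Gamma<1\mid q_i)\le Ce^{-ck}$. By the Cauchy--Schwarz inequality, the expected difference is at most $Ck\Lambda e^{-ck}\sin\theta\le C\|\dot v\|e^{-ck}$. This proves \eqref{deriv}.
\end{proof}

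\begin{lem}\label{compare}
(Comparison of teachers)\\
Let $k\ge60$, and let $v(r)$, $0\le r\le1$, be a smooth curve of unit vectors with $\|\dot v\|\le2\mu$. Records are taken at points $w_1,\dots,w_n$, each chosen from the earlier records and independent randomness. Let $N\le n$ be a stopping time such that, always and for all $r$,
\[
\sin\theta(w_j,v(r))\ge\delta>0\quad(j\le N),\qquad\sum_{j\le N}I(w_j,r)\le L .
\]
Put $\varepsilon=Lk\mu^2/\delta^2+n\mu e^{-ck}$. Every event $\cA$ determined by time $N$ satisfies
\[
\mP_1(\cA)\le e^{C(L+1)}\big(\mP_0(\cA)+\varepsilon\big)^{1/8}.
\]
\end{lem}

\begin{proof}
Let $P(r)=\mP_r(\cA)$, and let $f_j^r$ be the probability of $\cA$ under $v(r)$, given the history through record $j$. The laws of one record under $v(r)$ and $v(r')$ are within $k\mu|r-r'|$ in total variation. So $P$ is Lipschitz, and $f_j^{r'}\to f_j^r$ uniformly as $r'\to r$. Changing the teacher one record at a time gives
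\[
P(r')-P(r)=\sum_{j\le n}\mE_r\Big[1_{\{j\le N\}}\,(\mE_{r'}-\mE_r)\big[f_j^{r'}\mid\text{history before }j\big]\Big].
\]
Let $\psi_j$ be the function from Lemma \ref{score} at $w_j$. By \eqref{deriv} and bounded convergence, for almost every $r$,
\[
P'(r)\le\mE_r\Big[1_\cA\sum_{j\le N}\psi_j\Big]+Cn\mu e^{-ck}.
\]
Let $\bar\psi_j$ be $\psi_j1_{\{|\psi_j|\le1\}}$ minus its conditional mean, and let $X=\sum_{j\le N}\bar\psi_j$. Replacing $\psi_j$ by $\bar\psi_j$ costs at most $2\mE_r\sum_{j\le N}\psi_j^4\le CLk\mu^2/\delta^2$. The increments $\bar\psi_j$ are centered and bounded by $2$, with conditional variances at most $CI(w_j,r)$. Hence $\mE_re^{X/2}\le e^{CL}$. Jensen's inequality, applied conditionally on $\cA$, now gives
\[
P'\le2P\,\big(\log(1/P)+CL\big)+C\varepsilon .
\]
Thus, where $P\ge\varepsilon$, the function $\phi=\log(1/P)+C(L+1)$ satisfies $\phi'\ge-2\phi$. Integrate from the last $r$ with $P(r)\le\max\{P(0),\varepsilon\}$ to $r=1$. Since $e^{-2}>1/8$, the claim follows.
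\end{proof}

We now prove Theorem \ref{lower}. Throughout, $d$ is large in terms of $\alpha$.

\emph{Step 1: the teachers.} If $w^0$ is fixed, let $J$ index its $\lceil d/2\rceil$ largest coordinates in absolute value. If it is uniform, let $J$ be any fixed set of that size. In both cases $\|w^0_J\|\ge1/2$ except with probability $e^{-cd}$. Relabel so that $1\notin J$, and let $D$ be the complement of $J\cup\{1\}$.

Let $w_j$ be the iterate at which sample $j$ is used. If $n_T<n$, add ignored records at $w^T$. Put $\delta=c/(1+n/d_\beta)$, with $c\le1$ from Theorem \ref{floor}. For any teacher vanishing on $J$, that theorem and \eqref{range} give
\begin{equation}\label{fl}
\mP\{\|(w_j)_J\|\ge\delta\text{ for all }j\le n\}\ge1-d^{-\alpha}.
\end{equation}
For a small constant $\kappa=\kappa(\alpha)\le1$, set
\[
\mu^2=\min\Big\{\frac1{2s},\ \frac{\kappa\delta\log d}{n}\Big\},\qquad
v_\cS=\sqrt{1-|\cS|\mu^2}\,e_1+\mu\sum_{i\in\cS}e_i\quad(\cS\subset D,\ |\cS|<s).
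\]
By \eqref{range},
\begin{equation}\label{mu}
k\mu^2/\delta^2\le Cd^{-\alpha}\log d\le1,\qquad n\mu\le\sqrt{d\log d}.
\end{equation}
Let $\hat\cS$ index the $s-1$ largest entries of $\hat v$ within $D$. We show that $\hat\cS$ misses most of a random support.

\emph{Step 2: adding one coordinate.} Fix $\cS_0\subset D$ of size $s-2$, and let $R=D\setminus\cS_0$, so that $|R|\ge d/4$. For $i\in R$, join $v_{\cS_0}$ to $v_{\cS_0\cup\{i\}}$ by
\[
v(r)=\sqrt{1-(s-2+r^2)\mu^2}\,e_1+\mu\sum_{j\in\cS_0}e_j+r\mu e_i .
\]
Then $\|\dot v\|\le2\mu$. Let $\pi_i(w)=\ip{w}{e_i}^2/\|w_R\|^2$, with $0/0=0$. These weights do not depend on the teacher, and $\sum_{i\in R}\pi_i\le1$. If $\|w_J\|\ge\delta$, then $\sin\theta\ge\delta\ge\mu$, and
\[
|\dot\theta|\sin\theta=|\ip w{\dot v}|\le\mu|\ip{w}{e_i}|+2\mu^2,\qquad\|w_R\|\le\sin\theta+\mu\le2\sin\theta .
\]
With \eqref{mu}, these give $I(w,r)\le C\mu^2(1+k\pi_i(w))/\delta$.

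Let $N_i$ be the largest $N\le n$ such that $\|(w_j)_J\|\ge\delta$ for all $j\le N$ and $k\sum_{j\le N}\pi_i(w_j)\le n$. It is a stopping time, because $w_j$ is known before record $j$ is drawn. Lemma \ref{compare} applies to $N_i$ and the event
\[
\cA_i=\{N_i<n\}\cup\{i\in\hat\cS\},
\]
with $L=Cn\mu^2/\delta\le C\kappa\log d$. For $C_0$ large, \eqref{mu} gives $\varepsilon\le Cd^{-\alpha}\log^2d$.

On the event in \eqref{fl}, at most $k$ indices have $N_i<n$. So at most $k+s$ of the events $\cA_i$ occur. Under the teacher $v_{\cS_0}$, the average of $\mP(\cA_i)$ over $i\in R$ is therefore at most $4(k+s)/d+d^{-\alpha}\le9d^{-\alpha}$. Lemma \ref{compare} and the concavity of $x^{1/8}$ yield, for small $\kappa$,
\begin{equation}\label{miss}
\frac1{|R|}\sum_{i\in R}\mP_{v_{\cS_0\cup\{i\}}}(i\in\hat\cS)\le Cd^{C\kappa}\big(d^{-\alpha}\log^2d\big)^{1/8}\le d^{-\alpha/9}.
\end{equation}

\emph{Step 3: the error.} Choose $\cS\subset D$ uniformly among sets of size $s-1$, and choose $i$ uniformly in $\cS$. Given $\cS_0=\cS\setminus\{i\}$, the index $i$ is uniform in $R$. So \eqref{miss} gives $\mE|\hat\cS\cap\cS|\le(s-1)d^{-\alpha/9}$. By Markov's inequality, some $\cS$ has $|\hat\cS\cap\cS|\le(s-1)/2$ with probability at least $1-d^{-\alpha/10}$.

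On that event we may assume $\|\hat v\|=1$, since the case $\hat v=0$ is trivial. Pair the indices $i\in\cS\setminus\hat\cS$ with the indices $j\in\hat\cS\setminus\cS$. Each pair has $\hat v_j\ge\hat v_i$, and hence $(\hat v_i-\mu)^2+\hat v_j^2\ge\mu^2/2$. Therefore
\[
\theta(\hat v,v_\cS)\ge\|\hat v-v_\cS\|\ge\tfrac12\mu\sqrt{s-1}\ge c_\alpha\cR .
\]
This proves Theorem \ref{lower}.\qed

\subsection{Proof of Theorem \ref{upper}}

Write $\theta_t=\theta(w^t,v)$.

\medskip
\emph{Part (a).} Take $w^0$ uniform and $u^{t+1}=w^t$. Lemma \ref{moments}(i), $\mE\Delta^2=k\theta/\pi$ and $k\le d$ give $\mE[\|\xi^t\|^2\mid w^t]\le C\theta_td/B_t$. Let $K$ be a large absolute constant.

If $n\ge Kd$, take $\gamma_t=1$, $B_t=2^td$ and $T=\lfloor\log_2(1+n/d)\rfloor$. Then $\hat w^{t+1}=v-\xi^t$, so $\mE\theta_{t+1}\le C(2^{-t}\mE\theta_t)^{1/2}$. By induction, $\mE\theta_t\le C2^{-t}$. With probability at least $0.95$ we thus have $\sin\theta_T\le Cd/n$ and $\cos\theta_T\ge1/2$.

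If $n<Kd$, take $T=1$, $B=\min\{n,d\}$ and $\gamma=\sqrt{B/d}$. We may assume that $B$ exceeds a large constant, since otherwise $\cR\ge c$. Here $\hat w^1=(1-\gamma)w^0+\gamma(v-\xi^0)$, and
\[
\mE\|\gamma\xi^0\|^2\le C,\qquad\mE\ip{w^0}{v}^2=\gamma^2/B,\qquad\mE\ip{\xi^0}{v}^2\le C(1+k/d)/B .
\]
With probability at least $0.95$ we thus have $\ip{\hat w^1}{v}\ge\gamma/2$ and $\|\hat w^1\|\le C$, so that $\cos\theta_T\ge c\sqrt{n/d}$.

Both schedules are admissible, because $\rho\le2$. In both, the law of $w^T$ is invariant under orthogonal maps fixing $v$. So $w^T=v\cos\theta_T+\omega\sin\theta_T$, with $\omega$ uniform on the unit sphere of $v^\perp$. With probability at least $0.95$, $\|\omega\|_\infty\le C\sqrt{\log d/d}$. Take $\tau=C\min\{1,d/n\}\sqrt{\log d/d}$ and apply \eqref{thr} with $y=v\cos\theta_T$. This gives
\[
\theta(\cT_\tau(w^T),v)\le2\pi\sqrt s\,\tau/\cos\theta_T ,
\]
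which proves (a).

\medskip
\emph{Part (b).} We shrink $w^t$ toward a small multiple of a running estimate of $v$. Normalization then amplifies the coordinates of $w^t$ that are still too small.

Let $R=\lceil\frac\alpha4\log_2d\rceil$. Choose $K=K(\alpha)\ge9$ so that $(K/3)^{R-2}\ge\sqrt d\ge\rho$ for large $d$. For large absolute constants $C_1,C_2$, set
\[
\gamma_t=1/\rho,\qquad\varepsilon_t=2^{-(t-R)_+},\qquad B_0=\lceil C_1K^2d_\beta\rceil,\qquad B_t=B_0/\varepsilon_t,
\]
\[
\tilde\tau_t=C_2\varepsilon_t\sqrt{\log d/B_0},\qquad\tau_t=\sqrt k\,\tilde\tau_t .
\]
Let $T$ be maximal with $n_T\le n$. The vectors $v-\xi^t=w^t-\bar G^t$ and $v-\tilde\xi^t$ can be computed from the records. Starting from $v^0=0$, define
\[
u^{t+1}_i=\operatorname{median}\{0,\,w_i^t,\,v^t_i/K\},\qquad v^{t+1}=\cT_{\tau_t}(v-\xi^t).
\]
The algorithm is admissible, and \eqref{update} becomes $\rho\hat w^{t+1}=v+bu^{t+1}-\xi^t$. The hypothesis $ksd^\alpha\le d_\beta$ gives $2^R\sqrt s\,\tau_0\le1/40$ for large $d$.

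Suppose $\theta_t\le\pi\varepsilon_t$, so that $B_t\theta_t\le\pi B_0$. Except with probability $Cd^{-2}$,
\begin{equation}\label{good}
\|\tilde\xi^t\|_\infty<\tilde\tau_t,\qquad\|\xi^t\|_\infty<\tau_t,\qquad
\|\xi^t\|\le C\varepsilon_t\sqrt{d/B_0}\le\frac{\varepsilon_t}{10}\Big(1+\frac bK\Big).
\end{equation}
The first two bounds are Chernoff bounds from Lemma \ref{moments}(i). For the third, the same argument bounds the component in $\operatorname{span}\{w^t,v\}$ by $2\tau_t$, and $k\log d\le d$. By Lemma \ref{moments}(ii), the batch sum of $V$ is at most $6\pi B_0$ except with probability $e^{-cB_0}$. Lemma \ref{moments}(iii) then bounds the orthogonal component.

We claim that if \eqref{good} holds through time $t$, then $\theta_{t+1}\le\pi\varepsilon_{t+1}$. This is trivial for $t<R$, so let $t\ge R$. By \eqref{thr}, for $1\le j\le t$ the vector $v^j$ is supported in $\operatorname{supp}v$, with $\|v^j-v\|_\infty\le2\tau_{j-1}$ and $\|v^j\|\le2$. In particular $\|\rho\hat w^{j+1}\|\le3(1+b/K)$.

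Consider a coordinate with $|v_i|\ge4\tau_{t-R}$. For $t-R<j\le t$ we have $v_i^j/v_i\in[\frac12,\frac32]$ and $|\xi_i^j|\le|v_i|/2$. Put $r_j=w_i^j/v_i$ and $m_j=\min\{(r_j)_+,1/(2K)\}$. Then $u_i^{j+1}/v_i\ge m_j$, so
\[
r_{j+1}\ge\frac{1/2+bm_j}{3(1+b/K)}\ge\max\Big\{\frac1{6\rho},\ \frac{Km_j}3\Big\}.
\]
The choice of $K$ gives $r_t\ge1/6\ge3/(2K)$, and therefore $Ku_i^{t+1}=v_i^t$. For every other coordinate, $Ku_i^{t+1}$ lies between $0$ and $v_i^t$. In all cases $|Ku_i^{t+1}-v_i|\le4\tau_{t-R}$, and this difference vanishes off $\operatorname{supp}v$. Since $\tau_{t-R}\le2^R\varepsilon_t\tau_0$, we get $\|Ku^{t+1}-v\|\le\varepsilon_t/10$. With \eqref{good},
\[
\Big\|\frac{\rho\hat w^{t+1}}{1+b/K}-v\Big\|\le\frac{\varepsilon_t}5,
\]
which proves the claim.

Since $T\le d$, \eqref{good} holds for all $t<T$ with probability at least $1-C/d$. The hypothesis on $n$ gives $n\ge2RB_0$, and maximality of $T$ gives $n<RB_0+2B_T$. Hence $B_{T-1}\ge n/8$. Output $\hat v=\cT_{\tilde\tau_{T-1}}(v-\tilde\xi^{T-1})$. By \eqref{thr},
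\[
\theta(\hat v,v)\le2\pi\sqrt s\,\tilde\tau_{T-1}\le C\sqrt{sB_0\log d}/n\le C_\alpha\cR .
\]
This proves Theorem \ref{upper}.\qed

\section{Conclusion}

In the range \eqref{range}, with $n\ge d$ and the coupling strengths of \cite{DX}, admissible one-pass RVSCGD has optimal worst-case error of order $\sqrt{sd\log d}/n$. The choice of penalty cannot lower this order. Within the admissible class, only a stronger coupling can, and in the range of Theorem \ref{upper}(b) the best gain has order $1+2\pi\beta/k$. Our lower bound does not cover repeated passes over the data, or schedules in which $\eta_t/B_t$ increases. For bounded $k$ we have bounded only the error of the dense weight, and the error of its thresholded copy remains open.

\end{document}
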